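# Risk-Adjusted Two-Stage Facility Location with Penalties without Convexity: An Algorithm, and a Dichotomy under Small-Set Expansion

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the *risk-adjusted two-stage stochastic facility location problem with penalties* (RSFLPP) on explicitly listed, equally likely scenarios. The risk measure is any fixed, efficiently computable functional that is law invariant, monotone, positively homogeneous and translation equivariant. It need not be convex. Let $M(\varepsilon)$ be the largest factor by which the risk can fall when a random cost is replaced, with probability $\varepsilon$, by its best outcome. We give an LP-rounding algorithm with ratio arbitrarily close to $1/\varepsilon+3M(\varepsilon)$. Assuming the Small-Set Expansion Hypothesis and P ≠ NP, we prove that a constant ratio is possible if and only if $M(1/2)$ is finite. For distortion risk measures, this is the doubling condition on the distortion function.

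**Keywords** Facility location · Approximation algorithm · LP-rounding · Non-convex risk measure · Hardness of approximation

**Mathematics Subject Classification** 90C27 · 90C15 · 68W25

## 1 Introduction

The *facility location problem* (FLP) asks for a set of facilities in a metric space that minimizes the opening cost plus the clients' distances to the set. Shmoys et al. [16] obtained the first constant ratio by LP-rounding. Hajiaghayi et al. [7], building on a $k$-median result of OpenAI, recently reached the hardness threshold $1.463\ldots$. In the variant *with penalties*, due to Charikar et al. [4], a client may be turned away at a price.

In the *two-stage stochastic* FLP, some facilities are opened before the scenario is known and others afterwards. For the expected cost, Ravi and Sinha [14] gave ratio 8, and Byrka and Srinivasan [2] gave ratio 2.2975.

So et al. [17] replaced the expected second-stage cost by its conditional value-at-risk (CVaR) and obtained ratio 8. Shao and Xu [15] added penalties, which gives the RSFLPP, and obtained ratio 6. Their rounding analysis uses only the monotonicity and positive homogeneity of the risk measure. Convexity still enters, because it is what makes their relaxation solvable.

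Many common risk measures are monotone and positively homogeneous but not convex. Examples are the value-at-risk (VaR), trimmed means, and many of the distortion measures of Yaari [19]. The closest work we know is that of Swamy [18]. He minimizes the first-stage cost plus a quantile of the second-stage cost, possibly mixed with its mean, even for black-box distributions. His guarantees are bicriteria, since the level of the quantile is relaxed. Goyal and Ravi [6] linked such chance constraints to dense subgraph problems.

We ask which risk measures allow a true constant ratio for the RSFLPP. We consider all efficiently computable law-invariant measures $\rho$ that satisfy the axioms of coherence [1] except possibly subadditivity. With $M(\varepsilon)$ as in the abstract, put $\kappa=\inf_\varepsilon\max\{1/\varepsilon,M(\varepsilon)\}$. We give an algorithm with ratio arbitrarily close to $4\kappa$, which runs in polynomial time for each fixed $\rho$ and accuracy. Assuming the Small-Set Expansion Hypothesis (SSEH) [12] and P ≠ NP, we prove three converse statements.

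- If $\kappa=\infty$, or equivalently $M(1/2)=\infty$, no constant ratio is possible.
- If $\kappa<\infty$ and $\rho$ values a unit cost of probability $1/2$ at no less than $2/\kappa$, the best ratio is at least $\kappa^{1-o(1)}$.
- If each scenario also offers a lump-sum penalty for rejecting all its clients, the best ratio lies between $\kappa/2$ and $4\kappa$ for every $\rho$.

Under these assumptions VaR has no constant ratio. Its smoothed version, the expected $k$-th largest of $n$ independent draws, has one for all fixed $k$ and $n$. The best such ratio lies between $k^{1-o(1)}$ and $(1+o(1))k/\ln k$.

Sect. 2 sets up the model. Sects. 3 and 4 present and analyze the algorithm. Sect. 5 proves the lower bounds and the classification, and Sect. 6 lists what remains open.

## 2 Formulation

We are given facilities $F$ and clients $D$ in a metric $c$, where points may share a location. There are $N$ equally likely scenarios, and scenario $s$ has clients $D_s\subseteq D$. Facility $i$ costs $f_i^0$ in the first stage and $f_i^s$ in scenario $s$. Rejecting $j\in D_s$ costs $p_j^s$. All data are nonnegative rationals.

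For a set $S$ of first-stage facilities, let $q(S,s)$ be the least total second-stage opening, assignment and penalty cost in scenario $s$. We regard a vector indexed by the scenarios as a random variable. The problem is

$$\min_{S\subseteq F}\ f^0(S)+\rho\big(q(S,\cdot)\big),\qquad f^0(S):=\sum_{i\in S}f_i^0. \tag{2.1}$$

An algorithm must output $S$ and all second-stage decisions, and it pays for the decisions it outputs.

In the version *with buy-outs*, scenario $s$ also has a price $B_s\in[0,\infty]$ at which all its clients can be rejected together. The RSFLPP is the case $B_s=\infty$. Our algorithm handles both versions.

For $y\in\mathbb R_+^F$, let $\hat q(y,s)$ be the optimal value of the fractional second stage without buy-out:

$$
\begin{aligned}
\min\ \ & C_s(x,\tilde x,\tilde y,z):=\sum_{i}f_i^s\tilde y_i+\sum_{i}\sum_{j\in D_s}c_{ij}(x_{ij}+\tilde x_{ij})+\sum_{j\in D_s}p_j^sz_j\\
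\text{s.t.}\ \ &\sum_i(x_{ij}+\tilde x_{ij})+z_j\ge1,\quad x_{ij}\le y_i,\quad \tilde x_{ij}\le\tilde y_i,\quad x,\tilde x,\tilde y,z\ge0 .
\end{aligned}\tag{2.2}
$$

All random costs are nonnegative and take finitely many values. Write $X\preceq Y$ if $\Pr[X>t]\le\Pr[Y>t]$ for all $t$. Throughout, a *risk measure* is a real functional $\rho$ with the following properties.

- (i) Monotonicity and law invariance: $X\preceq Y$ implies $\rho(X)\le\rho(Y)$.
- (ii) Positive homogeneity: $\rho(tX)=t\rho(X)$ for $t\ge0$.
- (iii) Translation equivariance: $\rho(X+t)=\rho(X)+t$ for $t\ge0$.

The measure is fixed. We assume that it can be evaluated on rational vectors in polynomial time, to any fixed relative accuracy.

For $\varepsilon\in(0,1)$, let $X^\varepsilon$ equal $\min X$ with probability $\varepsilon$ and $X$ otherwise, according to an independent coin. Define

$$M(\varepsilon):=\sup_X\frac{\rho(X)}{\rho(X^\varepsilon)},\qquad \kappa:=\inf_{0<\varepsilon<1}\max\Big\{\frac1\varepsilon,\,M(\varepsilon)\Big\},$$

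where $0/0=1$ and a positive number divided by $0$ is $\infty$. Let $M_0(\varepsilon)$ be the same supremum, restricted to those $X$ with $\Pr[X=\min X]\ge\varepsilon$.

Let $I_u$ be the indicator of an event of probability $u$, and put $g(u):=\rho(I_u)$. We call $\rho$ a *distortion measure* if $\rho(X)=\int_0^\infty g(\Pr[X>t])\,dt$ for all $X$. The CVaR used in [15] has $g(u)=\min\{1,u/(1-\alpha)\}$.

**Lemma 2.1** *Every risk measure has the following properties.*

- *(a) If $M(\varepsilon)$ is finite for one $\varepsilon$, it is finite for all. So $\kappa<\infty$ if and only if $M(1/2)<\infty$.*
- *(b) If $g$ vanishes on $(0,1)$, then $\rho(X)=\min X$ for all $X$, and $\kappa=1$.*
- *(c) If $\kappa<\infty$ and $\rho\ne\min$, there is an integer $d\ge0$ such that $\rho(q)\ge N^{-d}\max_s q_s$ for all $N$ and all $q\in\mathbb R_+^N$.*
- *(d) If $\varepsilon\le1/4$ and $g(1/2)>0$, then $M(\varepsilon)\le M_0(\varepsilon)+1/g(1/2)$.*
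- *(e) For a distortion measure, $M(\varepsilon)=\sup_{0<u<1}g(u)/g((1-\varepsilon)u)$.*

*Proof* (a) By (i), $M$ is nondecreasing. Applying the operation twice gives $M(1-(1-\varepsilon)^2)\le M(\varepsilon)^2$.

(b) With $u=\Pr[X>\min X]<1$, we have $\min X\preceq X\preceq\min X+(\max X)I_u$.

(c) For $u<1$ we have $g(u)\le M(1/2)g(u/2)$. If $g(1/2)=0$, then $g$ would vanish on $(0,1)$, contrary to (b). So $g(1/2)>0$, and iteration gives $g(1/N)\ge g(1/2)N^{-\log_2M(1/2)}$ for $N\ge2$. Also $g(1)=1$. Now use $\rho(q)\ge g(1/N)\max_sq_s$.

(d) Let $b$ be the least value of $X$ with $\Pr[X>b]\le3/4$, and put $X'=(X-b)^+$. Then $\rho(X)\le b+\rho(X')$. Since $\Pr[X'=0]\ge\varepsilon$ and $(X')^\varepsilon\preceq X^\varepsilon$, we have $\rho(X')\le M_0(\varepsilon)\rho(X^\varepsilon)$ whenever $M_0(\varepsilon)$ is finite. Since $\Pr[X^\varepsilon\ge b]\ge(3/4)^2>1/2$, we also have $b\,g(1/2)\le\rho(X^\varepsilon)$.

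(e) For $t<\min X$, both $X$ and $X^\varepsilon$ have tail probability 1. For $t\ge\min X$, a tail probability $u<1$ becomes $(1-\varepsilon)u$. This gives the upper bound, and $X=I_u$ gives the lower bound. □

## 3 Algorithm

We enumerate coarse descriptions of the distribution of the second-stage cost, called profiles. For each profile, an LP assigns the scenarios fractionally to cost levels. We round first the levels and then the facilities.

The facility rounding combines the filtering of [16] with a greedy rule in the style of Mettu and Plaxton [9] and Pál and Tardos [10].

**Algorithm 3.1** The input is $y\in\mathbb R_+^F$ and $\theta\in(0,1)$.

**Step 1** For $j\in D$, let $r_j$ be the least $r$ with $\sum_{i:c_{ij}\le r}y_i\ge\theta$, or $\infty$ if there is none. Put $N_j=\{i:c_{ij}\le r_j\}$. Scan the clients with finite $r_j$ in nondecreasing order of $r_j$. Select $j$ if $N_j$ is disjoint from the sets of all clients selected earlier. For each selected $j$, open in the first stage a facility of $N_j$ with least $f_i^0$.

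**Step 2** Treat each scenario $s$ separately. Put $\pi_j=\min\{p_j^s,r_j\}$ for $j\in D_s$. Let $t_i$ be the least $t\ge0$ with
$$\sum_{j\in D_s}(\min\{t,\pi_j\}-c_{ij})^+=f_i^s,$$
or $\infty$ if there is none. Scan the facilities with finite $t_i$ in nondecreasing order of $t_i$. Open $i$ unless a facility opened earlier in this scan is within distance $2t_i$ of it.

**Step 3** Give each client the cheaper of its nearest open facility and its penalty. Use the buy-out instead in any scenario where it is cheaper.

We now describe the main algorithm, for $\kappa<\infty$ and $\rho\ne\min$. Given $\varepsilon$, fix rationals $\theta,\eta,\delta\in(0,1)$ with

$$(1+\eta)(1-\varepsilon)\le1-\delta. \tag{3.1}$$

Put $\Lambda=N^d/\eta$, with $d$ from Lemma 2.1(c). Let $a$ be the least positive cost in the input, and let $A$ be the sum of all $p_j^s$. A *profile* consists of:

- a number $T_0$, which is $0$ or an integer power of $1+\eta$ in $[a/\Lambda,(1+\eta)A]$;
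- an integer $K$ with $0\le K\le1+\log_{1+\eta}\Lambda$, which defines the levels $T_k=(1+\eta)^kT_0$ for $0\le k\le K$;
- a scenario $s_0$;
- integer powers $n_1\ge\dots\ge n_K$ of $1+\eta$ in $[1,(1+\eta)N]$.

Enumerations of this kind are used in ordered optimization [3]. The LP of a profile is a many-level version of Swamy's relaxation [18]. The variable $w^{sk}$ is the extent to which scenario $s$ is placed at level $k$, and each pair $(s,k)$ has its own copy of the variables of (2.2):

$$
\begin{aligned}
\min\ \ &\sum_if_i^0y_i\\
\text{s.t.}\ \ &\sum_{k=0}^Kw^{sk}=1\quad\forall s,\qquad w^{s_00}=1,\\
&\sum_s\sum_{h\ge k}w^{sh}\le n_k&&\forall k\ge1,\\
&\sum_i(x_{ij}^{sk}+\tilde x_{ij}^{sk})+z_j^{sk}\ge w^{sk}&&\forall s,\ j\in D_s,\ k\text{ with }T_k<B_s,\\
&\sum_{h=0}^Kx_{ij}^{sh}\le y_i,\qquad\tilde x_{ij}^{sk}\le\tilde y_i^{sk}&&\forall i,s,k,\ j\in D_s,\\
&C_s(x^{sk},\tilde x^{sk},\tilde y^{sk},z^{sk})\le T_kw^{sk}&&\forall s,k,
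\end{aligned}\tag{3.2}
$$

with all variables nonnegative. The levels of a scenario share the first-stage opening $y_i$. This keeps the rounding loss independent of $K$.

**Algorithm 3.2**

**Step 1** For every profile whose LP (3.2) is feasible, compute an optimal solution and perform Steps 2 and 3.

**Step 2** For each $s$, let $\ell(s)$ be the least $k$ with $\sum_{h\le k}w^{sh}\ge\delta$. This is the level against which scenario $s$ will be charged.

**Step 3** Run Algorithm 3.1 on $y/\delta$ and $\theta$, and record the solution.

**Step 4** Evaluate the recorded solutions, and output one whose objective is within a factor $1+\eta$ of the best.

## 4 Analysis

Lemma 4.1 bounds the loss from rounding facilities. Lemma 4.2 finds a good profile, and Lemma 4.3 bounds the loss from rounding levels.

**Lemma 4.1** *Algorithm 3.1 pays at most $\theta^{-1}\sum_if_i^0y_i$ in the first stage, and at most $\min\{B_s,\ 3\hat q(y,s)/(1-\theta)\}$ in each scenario $s$.*

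*Proof* The selected sets $N_j$ are disjoint, and each has $y$-mass at least $\theta$. This proves the first bound.

If $r_j<\infty$, then $N_j$ meets the set of a selected client $j'$ with $r_{j'}\le r_j$. So $j$ has a first-stage facility within $3r_j$. Hence every $j\in D_s$ can be served or rejected at cost at most $3\pi_j$ without second-stage facilities.

Fix $s$ and define
$$u_{ij}=(\min\{t_i,\pi_j\}-c_{ij})^+,\qquad v_j=\min\Big\{\pi_j,\ \min_i\max\{t_i,c_{ij}\}\Big\}.$$
Then $v_j\le c_{ij}+u_{ij}$. Also $\sum_ju_{ij}\le f_i^s$, with equality when $t_i<\infty$.

Take an optimal solution of (2.2). The facilities with $c_{ij}<r_j$ have $y$-mass less than $\theta$, and $v_j\le\min\{r_j,p_j^s\}$. Therefore
$$(1-\theta)v_j\le\sum_{i:c_{ij}\ge r_j}c_{ij}x_{ij}+\sum_i(c_{ij}+u_{ij})\tilde x_{ij}+p_j^sz_j .$$
Summing over $j$ and using $\tilde x_{ij}\le\tilde y_i$ gives $(1-\theta)\sum_jv_j\le\hat q(y,s)$.

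Pay for each facility $i$ opened in Step 2 by charging $u_{ij}$ to client $j$. Two such facilities $i,i'$ are more than $2\max\{t_i,t_{i'}\}$ apart, and $u_{ij}>0$ implies $c_{ij}<t_i$. So at most one facility charges $j$. If $i$ does, the charge plus the service cost of $j$ is at most $u_{ij}+c_{ij}=\min\{t_i,\pi_j\}$. It remains to show that every $j$ pays at most $3v_j$ in total.

*Case 1.* $v_j=\pi_j$. Then $j$ pays at most $\pi_j$ if it is charged, and at most $3\pi_j$ otherwise.

*Case 2.* $v_j=\max\{t_h,c_{hj}\}$ for a facility $h$. Some facility $i'$ opened in Step 2 has $t_{i'}\le t_h$ and $c_{hi'}\le2t_h$, so $c_{i'j}\le3v_j$. This suffices if $j$ is not charged. If $i$ charges $j$, it suffices to show $t_i\le3v_j$. Otherwise $i\ne i'$ and $c_{ii'}<t_i+3v_j<2t_i$, which is impossible. □

For CVaR, applying Lemma 4.1 with $\theta=1/4$ to the relaxation in [15] already gives ratio 4. The next two lemmas deal with the lack of convexity. Let $S^*$ be optimal for (2.1), and put $q^*=q(S^*,\cdot)$.

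**Lemma 4.2** *There are a profile and a vector $X\in\{T_0,\dots,T_K\}^N$ such that (3.2) has value at most $f^0(S^*)$, and*
$$\rho(X)\le(1+\eta)^2\rho(q^*),\qquad n_k\le(1+\eta)\,|\{s:X_s\ge T_k\}|\quad(1\le k\le K).$$

*Proof* Put $Q=\max_sq_s^*$. If $Q=0$, take $X=0$, $T_0=0$, $K=0$ and any $s_0$.

Otherwise $a\le Q\le A$. Let $X_s$ be the least power of $1+\eta$ that is at least $\max\{q_s^*,Q/\Lambda\}$. Lemma 2.1(c) gives $Q/\Lambda\le\eta\rho(q^*)$. Hence $X\le(1+\eta)(q^*+\eta\rho(q^*))$, and (i)–(iii) give the bound on $\rho(X)$.

All entries of $X$ lie in $[Q/\Lambda,(1+\eta)Q]$. We may therefore take $T_0=X_{s_0}=\min X$ and $T_K=\max X$. Let $n_k$ be $|\{s:X_s\ge T_k\}|$, rounded up to a power of $1+\eta$.

In both cases, let $y$ be the indicator vector of $S^*$, and set $w^{sk}=1$ for the $k$ with $T_k=X_s$. Put the optimal second-stage decision in that copy, and zeros in the others. If the optimal decision is the buy-out, then $B_s\le T_k$, so that copy can be zero too. This solution is feasible for (3.2). □

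**Lemma 4.3** *For the profile of Lemma 4.2, the vector $Y_s:=T_{\ell(s)}$ satisfies*
$$\min\{B_s,\hat q(y/\delta,s)\}\le Y_s\quad\text{for all }s,\qquad\rho(Y)\le M(\varepsilon)\rho(X).$$

*Proof* Suppose $Y_s<B_s$, and put $W=\sum_{h\le\ell(s)}w^{sh}\ge\delta$. Add the copies $(s,h)$ with $h\le\ell(s)$ and divide by $W$. The result is feasible for (2.2) with first-stage vector $y/\delta$. Its cost is at most $W^{-1}\sum_{h\le\ell(s)}T_hw^{sh}\le Y_s$. This proves the first claim.

If $\ell(s)\ge k\ge1$, then $\sum_{h\ge k}w^{sh}>1-\delta$. By (3.2), Lemma 4.2 and (3.1),
$$(1-\varepsilon)\Pr[Y\ge T_k]\le\frac{(1-\varepsilon)n_k}{(1-\delta)N}\le\Pr[X\ge T_k].$$
Since $\ell(s_0)=0$, we have $\min Y=T_0$. The left side is therefore $\Pr[Y^\varepsilon\ge T_k]$. Thus $Y^\varepsilon\preceq X$, and $\rho(Y)\le M(\varepsilon)\rho(Y^\varepsilon)\le M(\varepsilon)\rho(X)$. □

**Theorem 4.1** *Fix a risk measure $\rho$, a number $\varepsilon\in(0,1)$ with $M(\varepsilon)<\infty$, and $\xi>0$. The RSFLPP, with or without buy-outs, has a deterministic polynomial-time algorithm with ratio*
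$$\frac1\varepsilon+3M(\varepsilon)+\xi .$$

*Proof* Suppose first that $\rho\ne\min$. By Lemmas 4.1–4.3, one recorded solution costs at most
$$\frac{1}{\theta\delta}f^0(S^*)+\frac{3(1+\eta)^2M(\varepsilon)}{1-\theta}\rho(q^*).$$
Take $\theta$ close to $1/(1+3\varepsilon M(\varepsilon))$, take $\delta<\varepsilon$ close to $\varepsilon$, and then take $\eta$ small. Then (3.1) holds, and both coefficients approach $1/\varepsilon+3M(\varepsilon)$.

We have $K=O(\log N)$, and each $n_k$ has $H=O(\log N)$ possible values. So there are at most $2^{K+H}=N^{O(1)}$ nonincreasing sequences $(n_k)$. There are also polynomially many choices of $T_0$, $K$ and $s_0$. Hence the running time is polynomial.

If $\rho=\min$, run Algorithm 3.1 with $\theta=1/4$ on $y=0$. Run it also, for each $s$, on a minimizer of the linear program $\min_y\{\sum_if_i^0y_i+\hat q(y,s)\}$. By Lemma 4.1, the best of these solutions has ratio $4\le1/\varepsilon+3M(\varepsilon)$. □

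## 5 Hardness

Let $\tau(\rho)$ be the infimum of the constant ratios achieved for the RSFLPP by deterministic polynomial-time algorithms, with $\tau(\rho)=\infty$ if there are none. Define $\tau^+(\rho)\ge\tau(\rho)$ in the same way for the version with buy-outs.

We reduce from the following promise problem $\mathrm{Gap}(\varepsilon,\zeta,\lambda,\Delta)$. The input is a set $V$ with nonnegative rational weights and a list $E_1,\dots,E_n$ of subsets of $V$, each of size at most $\Delta$.

- *Yes:* some $S\subseteq V$ of weight at most $\lambda$ contains at least $(\varepsilon+2\zeta)n$ of the listed sets.
- *No:* every $S\subseteq V$ of weight less than 1 contains at most $\zeta n$ of them.

Lemma 5.1 gives the reduction. Lemmas 5.2 and 5.3 supply hard instances.

**Lemma 5.1** *Let $m\ge1$ and $\zeta>0$. Suppose some $X$ satisfies $\rho(X)>m\rho(X^\varepsilon)$ and $\Pr[X=\min X]>2\zeta$. If $\mathrm{Gap}(\varepsilon,\zeta,\lambda,\Delta)$ has no polynomial-time algorithm, then*
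$$\tau(\rho)\ge\frac1{\lambda+\Delta/m},\qquad\tau^+(\rho)\ge\frac1{\lambda+1/m}.$$
*The second bound also holds for $\Delta=\infty$.*

*Proof* By (iii) and $m\ge1$, subtracting $\min X$ preserves the hypotheses. So assume $\min X=0$. By (i) and (ii), we may increase the positive values slightly to make them rational. Fix a rational $R$ with $m\rho(X^\varepsilon)<R\le\rho(X)$.

Choose $Z$ with the same values as $X$ and with rational probabilities, such that
$$\frac{\Pr[X=x]}{1-\zeta}\le\Pr[Z=x]\le\frac{\Pr[X=x]}{1-2\zeta}\qquad\text{for all }x>0 .$$
This is possible because $\Pr[X>0]<1-2\zeta$. Write $Z$ as a uniformly random entry of a list $z_1,\dots,z_h$. These choices do not depend on the input.

Place a facility and a client at each $v\in V$. The first-stage cost at $v$ is $R$ times its weight. All distances between different sites, and all second-stage opening costs, equal $\max Z$. For each pair $(b,t)$ there is a scenario with clients $E_b$, each with penalty $z_t$. Then
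$$q(S,(b,t))=z_t\,|E_b\setminus S|.$$
Put $Z_S(b,t)=z_t\mathbf 1[E_b\not\subseteq S]$, so that $Z_S\le q(S,\cdot)\le\Delta Z_S$. If $S$ contains a fraction $\omega$ of the listed sets, then $\Pr[Z_S>x]=(1-\omega)\Pr[Z>x]$ for all $x\ge0$.

In the Yes case, $1-\omega\le1-\varepsilon-2\zeta\le(1-\varepsilon)(1-2\zeta)$. Hence $Z_S\preceq X^\varepsilon$, and the optimum is at most $R(\lambda+\Delta/m)$.

On the other hand, $\omega\le\zeta$ implies $X\preceq Z_S$. So the first stage of any solution of cost less than $R$ has weight less than 1 and has $\omega>\zeta$. An algorithm with ratio below $1/(\lambda+\Delta/m)$ finds such a set in the Yes case, and none exists in the No case. This would decide the gap problem.

With buy-outs, set $B_{(b,t)}=z_t$. Then $q(S,\cdot)=Z_S$, and the factor $\Delta$ disappears. □

Without buy-outs, the listed sets must be small. We obtain them by sampling a few points of a long random walk.

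View an edge-weighted graph as a symmetric distribution on pairs $(u,v)$ with marginal $\mu$, and put $\Phi(U)=\Pr[v\notin U\mid u\in U]$. Let $G,G'$ be standard Gaussians with correlation $1-\sigma/2$. Put $\Psi_\sigma(x)=\Pr[G'\le t\mid G>t]$, where $\Pr[G>t]=x$.

**Fact A** (Raghavendra, Steurer and Tulsiani [13, main theorem]) *Assume SSEH. For every integer $\nu\ge2$, every sufficiently small $\sigma>0$ and every $\gamma>0$, it is NP-hard to distinguish the following cases. Yes: some $S$ has $\mu(S)=1/\nu$ and $\Phi(S)\le2\sigma$. No: every $U$ with $0<\mu(U)\le1/2$ has $\Phi(U)\ge\Psi_\sigma(\mu(U))-\gamma/\mu(U)$.*

Fix $x_0>0$. By standard Gaussian estimates, $\Psi_\sigma(x)=(1+o(1))\sqrt\sigma\,e^{-t^2/2}/(2\pi x)$ as $\sigma\to0$, uniformly on $[x_0,1/2]$, and $e^{-t^2/2}/x=\Omega(\sqrt{\ln(1/x)})$. So there is an absolute constant $c_0>0$ such that, if $\sigma$ and then $\gamma$ are small enough, the No case gives

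$$\Phi(U)\ge c_0\sqrt{\sigma\ln(1/\mu(U))}\qquad\text{whenever }x_0\le\mu(U)\le1/2. \tag{5.1}$$

**Lemma 5.2** *Assume SSEH. For every sufficiently small $\varepsilon$, the problem $\mathrm{Gap}(\varepsilon,\varepsilon/4,\lambda,\Delta)$ is NP-hard with $\Delta=\lceil\sqrt{\log_2(8/\varepsilon)}\,\rceil$ and $\lambda=\varepsilon\,2^{O(\Delta)}$.*

*Proof* Put
$$C=e^{1+8/c_0^2},\qquad \nu=\lfloor C^{-\Delta}/(2\varepsilon)\rfloor,\qquad x=2^{-4\Delta},\qquad x_0=2^{-3\Delta^2}.$$
For small $\varepsilon$ we have $\nu,\Delta\ge2$. Take a graph from Fact A, with $\sigma\le1/2$ and $\gamma$ so small that (5.1) holds in the No case and $\phi:=c_0\sqrt{\sigma\ln(1/x)}\le1$.

Let $P$ be the operator of the lazy random walk, which stays put with probability $1/2$. On $L^2(\mu)$ it is self-adjoint with spectrum in $[0,1]$. Put $L=\lceil4/(c_0^2\sigma)\rceil$. Start the walk from $\mu$, and let $E$ be the set of its positions at times $0,L,\dots,(\Delta-1)L$.

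*Yes case.* The compression $P_S$ of $P$ to functions supported on $S$ is positive semidefinite, and $\langle1_S,P_S1_S\rangle\ge(1-\sigma)\mu(S)$. Jensen's inequality on its eigenvalues gives
$$\Pr[E\subseteq S]\ge\langle1_S,P_S^{(\Delta-1)L}1_S\rangle\ge\frac{(1-\sigma)^{\Delta L}}{\nu}\ge\frac{C^{-\Delta}}\nu\ge2\varepsilon .$$

*No case.* We adapt the spectral profile argument of [5]. Write $\mathcal E(f)=\mathbb E(f(u)-f(v))^2$. Let $0\le f\le1$ have support of measure at most $x$. By (5.1), each level set $U=\{f^2>t\}$ satisfies $\mu(U)\Phi(U)\ge\phi(\mu(U)-x_0)$. Integrating over $t\in[0,1]$ and applying Cauchy–Schwarz, we get
$$\phi(\|f\|^2-x_0)\le\tfrac12\mathbb E|f(u)^2-f(v)^2|\le\|f\|\sqrt{\mathcal E(f)} .$$
Hence $\mathcal E(f)\ge\phi^2(\|f\|^2-2x_0)$.

Now let $0\le h\le1$ be arbitrary, with mean $\bar h$. By Markov's inequality, $f=(h-\bar h/x)^+$ has support of measure at most $x$. Also $\mathcal E(h)\ge\mathcal E(f)$ and $\|f\|^2\ge\|h\|^2-2\bar h^2/x$. Therefore
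$$\|Ph\|^2\le\langle h,Ph\rangle=\|h\|^2-\tfrac14\mathcal E(h)\le\|h\|^2-\frac{\phi^2}4\Big(\|h\|^2-\frac{2\bar h^2}x-2x_0\Big).$$
The operator $P$ preserves the mean and the range $[0,1]$, and $(1-\phi^2/4)^L\le x$. Iterating gives
$$\|P^Lh\|^2\le x\|h\|^2+2\bar h^2/x+2x_0 .$$

Let $\mu(S)\le x^2$. If $h$ is supported on $S$, then $\bar h^2\le x^2\|h\|^2$. Since $3x\le2^{-3\Delta}$, it follows that $\|P^Lh\|^2\le2^{-3\Delta}\|h\|^2+2x_0$. Define $h_1=1_S$ and $h_{t+1}=1_S\cdot P^Lh_t$. Then $\|h_1\|^2\le2^{-3\Delta}$, so
$$\Pr[E\subseteq S]=\mathbb E\,h_\Delta\le\|h_\Delta\|\le\big(2^{-3\Delta^2}+4x_0\big)^{1/2}\le2^{-\Delta^2}\le\varepsilon/8 .$$

Finally, $L$ and $\Delta$ are constants, so the distribution of $E$ is computable in polynomial time. Replace it by the uniform distribution on a list of $O(|V|^\Delta/\varepsilon)$ sets, with total variation error at most $\varepsilon/8$. Give vertex $v$ the weight $\mu(v)/x^2$. This is the required gap problem, with $\lambda=2^{8\Delta}/\nu=\varepsilon\,2^{O(\Delta)}$. □

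For sets of unbounded size, the factor $2^{O(\Delta)}$ can be removed.

**Fact B** (Manurangsi [8, Lemma 9]) *Assume SSEH. For every $\sigma>0$, it is NP-hard to distinguish the following cases for a bipartite graph with $n$ vertices on each side. Yes: there is a biclique with at least $(1/2-\sigma)n$ vertices on each side. No: there is none with at least $\sigma n$ vertices on each side.*

**Lemma 5.3** *Assume SSEH. For every $\varepsilon\in(0,1)$ and every rational $\zeta>0$ with $\varepsilon+4\zeta<1$, the problem $\mathrm{Gap}\big(\varepsilon,\zeta,\frac{\varepsilon+4\zeta}{1-\zeta},\infty\big)$ is NP-hard.*

*Proof* Choose an integer $r$ with $2^{-r}\le\zeta/2$, and put $\sigma=\zeta/(2r)$. Take a graph from Fact B with sides $U$ and $W$, where we may assume $n\ge1/\sigma$. Let $V=U^r$, with every weight equal to $1/((1-\zeta)|V|)$. For each $b\in W^r$, list the set
$$E_b=\{v\in V:\ v_t\text{ is not adjacent to }b_t\text{ for any }t\}.$$

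*Yes case.* Take a biclique $(U_0,W_0)$, shrunk so that both sides have density within $\sigma$ of $1/2$. Let $\chi(v)$ be the integer with binary digits $\mathbf 1[v_t\in U_0]$, and let $\psi(b)$ be the integer with binary digits $\mathbf 1[b_t\notin W_0]$. If $v\in E_b$, then $\chi(v)\le\psi(b)$ digit by digit. So $S=\{v:\chi(v)<(\varepsilon+3\zeta)2^r\}$ contains $E_b$ whenever $\psi(b)<(\varepsilon+3\zeta)2^r$.

Both $\chi$ and $\psi$ are within total variation distance $r\sigma=\zeta/2$ of the uniform distribution on $\{0,\dots,2^r-1\}$. Hence $|S|\le(\varepsilon+4\zeta)|V|$, and $S$ contains at least an $\varepsilon+2\zeta$ fraction of the listed sets.

*No case.* We show by induction on $r$ that if $W'\subseteq W^r$ has density at least $r\sigma$, then $\bigcup_{b\in W'}E_b$ has density at least $(1-\sigma)^r$. For $r=1$, the vertices outside the union form a biclique with $W'$, so there are fewer than $\sigma n$ of them.

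For $r>1$, call $b_1$ heavy if its slice of $W'$ has density at least $(r-1)\sigma$. At least a $\sigma$ fraction of $W$ is heavy. So at least a $1-\sigma$ fraction of the vertices $v_1\in U$ are nonadjacent to some heavy $b_1$. For each such $v_1$, apply the induction hypothesis to the slice of that $b_1$.

Thus a set containing more than a $\zeta$ fraction of the listed sets has density at least $(1-\sigma)^r\ge1-\zeta$, and so has weight at least 1. □

Assume SSEH and P ≠ NP. Combine Lemma 5.1 with Lemma 5.2 and let $m\uparrow M_0(\varepsilon)$. Then combine it with Lemma 5.3, letting first $\zeta\downarrow0$ and then $m\uparrow M(\varepsilon)$. We obtain

$$\tau(\rho)\ge\min\Big\{\frac1\varepsilon,M_0(\varepsilon)\Big\}\,2^{-O(\sqrt{\log(1/\varepsilon)})}\qquad(0<\varepsilon\le1/4), \tag{5.2}$$

$$\tau^+(\rho)\ge\frac1{\varepsilon+1/M(\varepsilon)}\qquad(0<\varepsilon<1). \tag{5.3}$$

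The constant in (5.2) is absolute. The remaining cases, where the supremum equals 1 or $\varepsilon$ is too large for Lemma 5.2, follow from $\tau\ge1$.

**Theorem 5.1** *Assume SSEH and P ≠ NP, and let $\rho$ be a risk measure as defined in Sect. 2.*

- *(a) The RSFLPP has a constant-ratio polynomial-time algorithm if and only if $M(1/2)<\infty$.*
- *(b) If $\kappa<\infty$ and $\rho(I_{1/2})\ge2/\kappa$, then $\kappa\,2^{-O(\sqrt{\log\kappa})}\le\tau(\rho)\le4\kappa$.*
- *(c) With buy-outs, $\kappa/2\le\tau^+(\rho)\le4\kappa$.*

*The algorithmic statements hold without either complexity assumption.*

*Proof* Theorem 4.1 gives $\tau\le\tau^+\le4\kappa$, so only the lower bounds remain.

(a) Suppose $M(1/2)=\infty$. By (5.2), it suffices to show that $M_0(\varepsilon)=\infty$ for all small $\varepsilon$. If $g(1/2)>0$, this follows from Lemma 2.1(a) and (d).

If $g(1/2)=0$, then $u_0=\inf\{u:g(u)>0\}$ lies in $[1/2,1)$ by Lemma 2.1(b). For $\varepsilon<1-u_0$, choose $u$ with $u_0<u<\min\{1-\varepsilon,\ u_0/(1-\varepsilon)\}$. Then $g(u)>0=g((1-\varepsilon)u)$, so $X=I_u$ shows that $M_0(\varepsilon)=\infty$.

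(b) The hypothesis gives $\kappa\ge2$. For $\kappa<8$, the bound follows from $\tau\ge1$. Otherwise take $\varepsilon=2/\kappa$. Since $1/\varepsilon<\kappa$, we have $M(\varepsilon)\ge\kappa$. Lemma 2.1(d) gives $M_0(\varepsilon)\ge\kappa/2$. Now apply (5.2).

(c) We may assume $\kappa>2$. For $1<k<\kappa$ we have $M(1/k)\ge\kappa>k$, so (5.3) gives $\tau^+\ge k/2$. □

Lemma 2.1(e) turns part (a) into a test on the distortion function.

**Corollary 5.1** *Assume SSEH and P ≠ NP. A distortion measure admits a constant ratio for the RSFLPP if and only if there is a constant $C$ with $g(u)\le C\,g(u/2)$ for all $0<u<1$.*

VaR at any level in $(0,1)$ fails this test. So does CVaR once any fixed positive fraction of the worst scenarios is trimmed away. Prelec's weighting $g(u)=\exp(-(\ln(1/u))^\beta)$ [11], with $\beta>0$, passes exactly when $\beta\le1$.

For $1\le k\le n$, let $\rho_{k,n}(X)$ be the expected $k$-th largest of $n$ independent copies of $X$. This is a smoothed VaR at level about $1-k/n$. For $k\ge2$ it is not within a constant factor of any subadditive risk measure. Indeed, it has $g(1/N)=O(N^{-k})$, whereas subadditivity forces $g(1/N)\ge1/N$.

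**Corollary 5.2** *Assume SSEH and P ≠ NP. As $k\to\infty$, uniformly in $n\ge k$,*
$$k^{1-o(1)}\le\tau(\rho_{k,n})\le\tau^+(\rho_{k,n})=(1+o(1))\frac k{\ln k}.$$

*Proof* This is the distortion measure with $g(u)=\Pr[\mathrm{Bin}(n,u)\ge k]$. Delete each success independently with probability $\varepsilon$. The first $k$ successes all survive with probability $(1-\varepsilon)^k$, so $g((1-\varepsilon)u)\ge(1-\varepsilon)^kg(u)$. As $u\to0$, we have $g(u)\sim\binom nku^k$. Hence $M(\varepsilon)=M_0(\varepsilon)=(1-\varepsilon)^{-k}$.

For $\varepsilon=(\ln k-2\ln\ln k)/k$, we have $M(\varepsilon)\sim k/\ln^2k$, and Theorem 4.1 gives the upper bound. For $\varepsilon=(\ln k)/k$, we have $M_0(\varepsilon)\ge k$. Then (5.2) gives $\tau\ge k^{1-o(1)}$, and (5.3) gives $\tau^+\ge k/(1+\ln k)$. □

## 6 Discussion

Under SSEH and P ≠ NP, a risk measure in our class admits a constant ratio for the RSFLPP exactly when an even chance of the best outcome reduces the risk by at most a bounded factor.

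Three questions remain. First, without buy-outs our quantitative bounds differ by a factor $2^{O(\sqrt{\log\kappa})}$, and we do not know whether the condition on $\rho(I_{1/2})$ in Theorem 5.1(b) can be dropped. Second, it would be useful to derive the dichotomy from P ≠ NP alone. Third, our algorithm needs an explicit list of equally likely scenarios, and the exponent of its running time depends on $\rho$ and on the accuracy. We leave open the extension to black-box distributions.
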